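# PAC Learning under Transformation Invariances from Sauer's Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao, Montasser and Blum showed that two variants of the VC dimension govern PAC learning when labels are invariant under a group of transformations. Their upper bounds use one-inclusion graphs, a case analysis of heavy and light orbits, and boosting with sample compression. We derive these bounds, in all three of their settings, from one short consequence of Sauer's lemma, applied twice. The first application is to the leave-one-out mistakes of a majority vote. The second is to a double sample in which each orbit has been collapsed to one random point. The argument also lowers several logarithmic factors. We prove the lower bounds directly.

## 1 Introduction

A digit keeps its value when its image is shifted, so one labeled image reveals the labels of a whole orbit of images. Shao, Montasser and Blum [1] determined how many examples this kind of knowledge saves. Their answer resembles classical VC theory, but its proof uses considerably more. We ask:

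> *Does learning under invariances need any combinatorics beyond Sauer's lemma?*

It does not, in any of the three settings of [1]:

- (i) *Invariantly realizable:* some hypothesis in the class is correct on the data and on all transformations of the data.
- (ii) *Relaxed realizable:* some hypothesis is correct on the data.
- (iii) *Agnostic:* no hypothesis need be correct.

**Main contributions.** The main result of [1] is the characterization of sample complexity in these settings, given in its Theorems 4, 7 and 8. We reprove all three, using only Sauer's lemma and textbook probability inequalities. Its bound for data augmentation (Theorem 1 there) follows as well.

| Upper bound in [1] | Tools used there | Argument here |
|---|---|---|
| Theorem 4; second bound of Theorem 7 | Density and orientation of one-inclusion graphs; validation | Lemma 1 on the leave-one-out mistakes; a vote |
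| Theorem 1; first bound of Theorem 7 | Separate union bounds for heavy and light orbits | Lemma 1 on a collapsed sample |
| Theorem 8 | One-inclusion graphs, boosting, agnostic compression | The same collapsed sample |

**Related work.** The three settings can also be reduced to learning partial concept classes [2]. In (i), leave each hypothesis undefined on the orbits where it is not constant. In (ii) and (iii), take all restrictions of hypotheses that use at most one label per orbit. This route gives the best known rates, through Aden-Ali et al. [3] in the realizable cases and Zou [4] in the agnostic case. It does not shorten the proof. The first paper adds a martingale analysis to the one-inclusion graph theorem [5], and the second uses approximate disambiguation, chaining and aggregation.

Several of our ingredients are borrowed.

- Lemma 1 is an exponential-moment form of the symmetrization argument of Vapnik and Chervonenkis [6].
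- Voting over subsamples is Breiman's bagging [7], which Larsen [8] proved optimal for ordinary VC classes.
- Applying a VC bound only at the indices with large leave-one-out loss is an idea we take from Hanneke and Shaeiri [9, Lemma 7], who use Rademacher averages to study robust learning. We also recall a related analysis of bagging by Montasser [10]. We use the idea with a class that depends on the test point, and with plain counting.
- Amplifying confidence by a vote is standard. Bressan et al. [11] use a median version in a nearby model, whose learner combines averaging over neighbors with one-inclusion graphs.
- The classes $\mathcal H_X$ below and the algorithm ERM-INV come from [1]. The lower-bound constructions come from [12, 13, 14].

The collapsing argument of Lemma 2 is, to our knowledge, new. Elesedy [15] passes to orbit representatives when the hypotheses are invariant. Our hypotheses need not be invariant, which is why our representatives are random.

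**Notation.** Let $[n]=\{1,\dots,n\}$. We write $\mathrm{err}(h)$ for the error of $h$ under the data distribution $\mathcal D$, and $\mathrm{err}_S(h)$ for the fraction of a sample $S$ that $h$ misclassifies. Tied votes return $0$, and $0^0=1$. As usual, all events and selections are assumed measurable.

## 2 Problem setup

**Transformations and invariance.** A group $\mathcal G$ acts on a set $\mathcal X$, and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ is nonempty. The orbits $\mathcal Gx$ partition $\mathcal X$. A function is *$(\mathcal G,X)$-invariant* if it is constant on $\mathcal Gx$ for each $x\in X$.

Every data distribution is assumed to be *$\mathcal G$-invariant*: there is a function $f^*$, not necessarily in $\mathcal H$, such that almost every $(x,y)\sim\mathcal D$ satisfies $f^*(gx)=y$ for all $g\in\mathcal G$. In particular, sampled points in a common orbit almost surely have the same label.

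**Realizability.** In setting (i), $f^*$ can be chosen in $\mathcal H$, and we call it $h^*$. In setting (ii), some $h^*\in\mathcal H$ has error zero. Setting (iii) has no further assumption.

**Definition 1 (sample complexity).** In each setting, consider the least $m$ for which some learner, given $S\sim\mathcal D^m$ for any permitted $\mathcal D$, attains error at most $\inf_{h\in\mathcal H}\mathrm{err}(h)+\epsilon$ with probability at least $1-\delta$. We denote it by $\mathcal M_{\rm INV}(\epsilon,\delta)$, $\mathcal M_{\rm RE}(\epsilon,\delta)$ and $\mathcal M_{\rm AG}(\epsilon,\delta)$, respectively.

**Definition 2 (the dimensions of [1]).** Consider finite sets $X$ whose points have pairwise disjoint orbits. Then $\mathrm{VC_{ao}}$ is the largest size of such a set shattered by $\mathcal H$. Likewise, $\mathrm{VC_o}$ is the largest size of such a set shattered by the $(\mathcal G,X)$-invariant members of $\mathcal H$.

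**Parameter ranges.** Let $d<\infty$ be the relevant dimension. If $d=0$, no examples are needed. Indeed, $\mathrm{VC_{ao}}=0$ forces $|\mathcal H|=1$, and $\mathrm{VC_o}=0$ forces all hypotheses constant on a given orbit to agree there.

We state upper bounds for $d\ge1$ and $\epsilon,\delta\le1/2$, and lower bounds for $\epsilon,\delta\le1/64$. The realizable lower bounds need $d\ge2$. This condition is implicit in [1] and cannot be dropped, since one example suffices when $\mathcal X$ is a single orbit.

## 3 Main results

- **Invariantly realizable setting: a majority vote attains the $\mathrm{VC_o}$ bound.** Theorem 1 recovers Theorem 4 of [1] without one-inclusion graphs.
- **Relaxed realizable setting: collapsing orbits gives the $\mathrm{VC_{ao}}$ bound.** Theorem 2 recovers Theorems 7 and 1 of [1], with $\log(1/\epsilon)$ in place of $\log^3(d/\epsilon)$.
- **Agnostic setting: the same collapse suffices.** Theorem 3 recovers Theorem 8 of [1], with $\log(1/\epsilon)$ in place of $\log^2(d/\epsilon)$.

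## 4 Invariantly realizable setting

**Theorem 1.** *For $d=\mathrm{VC_o}$,*
$$\Omega\Big(\frac{d+\log(1/\delta)}{\epsilon}\Big)\le \mathcal M_{\rm INV}(\epsilon,\delta)\le O\Big(\frac d\epsilon\log\frac1\delta\Big).$$

Sauer's lemma [16] says that if a class shatters no $d+1$ points from a list of $n\ge d\ge1$ points, then it labels the list in at most $(en/d)^d$ ways. We use it in the following form.

Call a random $\sigma\in\{\pm1\}^n$ a *random split* if its entries are independent fair signs, or if they form independent pairs, each uniform on $\{(+1,-1),(-1,+1)\}$. Minus positions will be used for training.

**Lemma 1.** *Fix $n\ge d\ge1$ labeled examples and a class $H$ that shatters no $d+1$ of their instances. For a random split, let $N_+(h)$ and $N_-(h)$ count the mistakes of $h$ at plus and minus positions. Then, for $0<t\le1$,*
$$\mathbb E\max_{h\in H}\,(1+t)^{N_+(h)}(1-t)^{N_-(h)}\le (en/d)^d.$$

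*Proof.* If $h$ errs exactly on $E\subseteq[n]$, the quantity being maximized is $\prod_{i\in E}(1+t\sigma_i)$. Its mean is $1$ for independent signs. For paired signs its mean is $(1-t^2)^j\le1$, where $j$ is the number of pairs contained in $E$. Bound the maximum by the sum over the at most $(en/d)^d$ possible sets $E$. ∎

**The algorithm.** For finite $X\subseteq\mathcal X$, let $\mathcal H_X$ consist of the $(\mathcal G,X)$-invariant members of $\mathcal H$. We need two properties.

- **(P1)** If $X$ is the set of instances of an i.i.d. sample, then almost surely $h^*$ belongs to $\mathcal H_X$ and fits the sample.
- **(P2)** $\mathcal H_X$ shatters no $d+1$ points of $X$.

The first is the assumption of setting (i). For the second, members of $\mathcal H_X$ cannot separate two points of $X$ whose orbits meet. So any shattered subset of $X$ qualifies in the definition of $\mathrm{VC_o}$.

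For each $X$ and each set $T$ of labeled examples, fix in advance some $h_{X,T}\in\mathcal H_X$ that fits $T$. Use the zero function if there is none.

> **VOTE.** Given a sample $S$ of size $m$ and a test point $x$, let $X$ consist of $x$ and the instances of $S$. Return the majority of $h_{X,T}(x)$ over the $2^m$ subsamples $T$ of $S$.

Let $I$ be the set of leave-one-out mistakes of VOTE. A hypothesis fitted to a random half of the data errs, on average, on at least a quarter of $I$. Lemma 1, applied to $I$ alone, then gives $2^{|I|/4}\le(e|I|/d)^d$. The sample size does not appear in this inequality, and so $|I|=O(d)$. Appendix A gives the full proof.

## 5 Relaxed realizable setting

For a hypothesis $h$ and a sample $S$, let $h^S$ use the observed label on each orbit that meets $S$ and agree with $h$ elsewhere. The algorithm ERM-INV returns $\hat h^S$, where $\hat h$ minimizes $\mathrm{err}_S$ over $\mathcal H$. In setting (i), *data augmentation* returns any member of $\mathcal H$ that fits all transformations of the examples in $S$.

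**Theorem 2.** *For $d=\mathrm{VC_{ao}}$,*
$$\Omega\Big(\frac{d+\log(1/\delta)}{\epsilon}\Big)\le \mathcal M_{\rm RE}(\epsilon,\delta)\le O\Big(\min\Big\{\frac{d\log(1/\epsilon)+\log(1/\delta)}{\epsilon},\ \frac d\epsilon\log\frac1\delta\Big\}\Big).$$
*ERM-INV attains the first upper bound. In setting (i), so does data augmentation.*

The obstacle to the classical argument is that $\mathcal H$ may shatter arbitrarily many points inside one orbit. We therefore replace all points of a double sample that share an orbit by copies of one of them, preferring a training point. Sauer's lemma applies to the result. In expectation, the replacement preserves the training mistakes and the test mistakes on unseen orbits. This gives the following lemma, proved with Theorem 2 in Appendix B.

**Lemma 2.** *Let $d=\mathrm{VC_{ao}}\ge1$, let $\mathcal D$ be $\mathcal G$-invariant, and let $\hat h\in\mathcal H$ be any function of $S\sim\mathcal D^m$. Suppose $0<t\le1/2$, $0<\alpha\le1$ and $m\ge\frac2\alpha\big(d\ln\frac4\alpha+\ln\frac1\delta\big)$. Then, with probability at least $1-\delta$,*
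$$\mathrm{err}(\hat h^S)\le(1+4t)\,\mathrm{err}_S(\hat h)+2\alpha/t.$$

## 6 Agnostic setting

**Theorem 3.** *For each $d\ge1$, there are $\mathcal H,\mathcal G$ with $\mathrm{VC_{ao}}=d$ and $\mathcal M_{\rm AG}(\epsilon,1/64)=\Omega(d/\epsilon^2)$. For all $\mathcal H,\mathcal G$ with $\mathrm{VC_{ao}}=d$, ERM-INV gives*
$$\mathcal M_{\rm AG}(\epsilon,\delta)=O\Big(\frac{d\log(1/\epsilon)+\log(1/\delta)}{\epsilon^2}\Big).$$

Lemma 2 does not assume realizability, so the upper bound only requires taking $t$ of order $\epsilon$. The lower bound must use deterministic labels. It draws noisy labels once, on a large domain, and then fixes them. Both proofs are in Appendix C.

## 7 Discussion

**Scope and cost.** We have not revisited the results of [1] on the limitations of data augmentation or on adaptive learning. VOTE uses exponentially many subsamples, and our leave-one-out bound is $25d$, whereas the one-inclusion graph gives $d$.

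**Transformations that do not form a group.** The analysis of VOTE and the lower bounds hold unchanged for any set of transformations containing the identity. Lemma 2 uses the fact that orbits partition the space. It therefore does not recover the side remark in [1] that the agnostic upper bound extends beyond groups.

## References

[1] H. Shao, O. Montasser, A. Blum. A theory of PAC learnability under transformation invariances. NeurIPS 2022. arXiv:2202.07552.

[2] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS 2021.

[3] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS 2023. arXiv:2304.09167.

[4] L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.

[5] D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

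[6] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.

[7] L. Breiman. Bagging predictors. *Machine Learning*, 1996.

[8] K. G. Larsen. Bagging is an optimal PAC learner. COLT 2023.

[9] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[10] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. Preprint, 2026 (cited from memory).

[11] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, M. Thiessen. Learning conditional averages. arXiv:2602.11920, 2026.

[12] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

[13] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.

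[14] S. Ben-David, R. Urner. The sample complexity of agnostic learning under deterministic labels. COLT 2014.

[15] B. Elesedy. Group symmetry in PAC learning. ICLR Workshop on Geometrical and Topological Representation Learning, 2022.

[16] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 1972.

## A Proof of Theorem 1

*Proof of the lower bound.* Let $x_1,\dots,x_d$ witness the dimension. Every labeling of these points, with any marginal on them, gives a permitted distribution. Choose the labeling uniformly at random. It suffices to bound the failure probability averaged over this choice.

First give mass $8\epsilon/(d-1)$ to each of $x_2,\dots,x_d$ and the rest to $x_1$. If $m\le(d-1)/(32\epsilon)$, Markov's inequality shows that, with probability at least $1/2$, at least half of $x_2,\dots,x_d$ are unseen. Given the sample, the unseen labels are independent fair bits, so the learner gets at least half of them wrong with probability at least $1/2$. Its error is thus at least $2\epsilon$ with probability at least $1/4>\delta$.

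Next give mass $2\epsilon$ to $x_2$ and the rest to $x_1$. The learner misclassifies $x_2$ with probability at least $\frac12(1-2\epsilon)^m\ge\frac12e^{-4\epsilon m}$. This exceeds $\delta$ when $m<\frac1{4\epsilon}\ln\frac1{2\delta}$. ∎

*Proof of the upper bound.* Draw $n=m+1$ examples $z_i=(x_i,y_i)$, let $X$ be their set of instances, and fix an outcome satisfying (P1). For $A\subseteq[n]$, put $h_A=h_{X,\{z_j:j\in A\}}$.

When trained without $z_i$ and tested at $x_i$, VOTE forms this same set $X$. It therefore returns the majority of $h_A(x_i)$ over all $A\not\ni i$. Let $I$ be the set of indices $i$ for which this answer is wrong. We claim that $|I|\le25d$, and may assume $|I|\ge d$.

Draw independent fair signs on $[n]$, and let $A$ be the set of minus positions. Count mistakes only within $I$. Then $N_-(h_A)=0$. Each $i\in I$ lies outside $A$ with probability $1/2$, and given this, $h_A$ errs at $i$ with probability at least $1/2$. Hence $\mathbb E N_+(h_A)\ge|I|/4$.

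By (P2), Lemma 1 applies to $\mathcal H_X$ and the examples indexed by $I$. With $t=1$ and Jensen's inequality, it gives
$$2^{|I|/4}\le\mathbb E\,2^{N_+(h_A)}\le(e|I|/d)^d.$$
Since $2^{r/4}>er$ for $r\ge25$, the claim follows. The examples are i.i.d., so the expected error of VOTE on $m$ examples is $\mathbb E|I|/n\le25d/n$.

To raise the confidence, choose $m=O(d/\epsilon)$ so that this expectation is at most $\epsilon/1024$. Run VOTE on $k=\lceil\log_2(1/\delta)\rceil$ independent samples and take the majority of the outputs. Call an output *bad* if its error exceeds $\epsilon/4$. This has probability at most $1/256$ by Markov's inequality.

The probability of at least $k/4$ bad outputs is at most $2^k256^{-k/4}\le\delta$. Outside this event, wherever the majority errs, at least $k/4$ good outputs err. Its error is therefore at most $(k\epsilon/4)/(k/4)=\epsilon$. ∎

## B Proof of Theorem 2

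*Proof of Lemma 2.* Draw $Z=(z_1,\dots,z_{2m})\sim\mathcal D^{2m}$ and an independent paired split $\sigma$. Let $S$ and $S'$ list the examples at minus and plus positions. Given $\sigma$, they are independent samples from $\mathcal D^m$.

Let $\Pi$ partition $[2m]$ into blocks according to the orbit of the instance. In each block $B$, choose a representative $r_B$ uniformly among the minus positions of $B$. If there are none, choose it uniformly in $B$. Define the *collapsed sample* $\tilde Z$ by $\tilde z_i=z_{r_B}$ for $i\in B$, and let $N_\pm$ count mistakes on $\tilde Z$.

*Step 1: $\tilde Z$ is independent of $\sigma$.* The pair $(\sigma,r)$ depends on $Z$ only through $\Pi$. So the law of $Z$ given $(\Pi,\sigma,r)$ is its law given $\Pi$. That law is unchanged by permuting positions within blocks, because such permutations preserve both $\mathcal D^{2m}$ and the partition. Moving each $r_B$ to the first position of its block shows that the conditional law of $\tilde Z$ depends on $\Pi$ alone. Since $\Pi$ is independent of $\sigma$, so is $\tilde Z$.

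Distinct instances of $\tilde Z$ lie in distinct orbits, so $\mathcal H$ shatters no $d+1$ of them. Applying Lemma 1 conditionally on $\tilde Z$ gives
$$\mathbb E\big[(1+t)^{N_+(\hat h)}(1-t)^{N_-(\hat h)}\big]\le(2em/d)^d.\tag{1}$$

*Step 2: averaging undoes the collapse.* Fix $Z$ and $\sigma$, which fixes $\hat h$, and average over the representatives.

- A block with minus positions contributes to $N_-(\hat h)$, on average, its original number of mistakes at minus positions. These numbers sum to $m\,\mathrm{err}_S(\hat h)$.
- A block without minus positions contributes to $N_+(\hat h)$, on average, its original number of mistakes. These numbers sum to $m\,\mathrm{err}_{S'}(\hat h^S)$, because $\hat h^S$ equals $\hat h$ on these blocks and is almost surely correct on the others.

The remaining contributions to $N_+(\hat h)$ are nonnegative. Averaging over $S'$ as well, we obtain
$$\mathbb E[N_-(\hat h)\mid S,\sigma]=m\,\mathrm{err}_S(\hat h),\qquad \mathbb E[N_+(\hat h)\mid S,\sigma]\ge m\,\mathrm{err}(\hat h^S).$$
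Conditional Jensen's inequality now turns (1) into
$$\mathbb E\big[(1+t)^{m\,\mathrm{err}(\hat h^S)}(1-t)^{m\,\mathrm{err}_S(\hat h)}\big]\le(2em/d)^d.$$

By Markov's inequality, with probability at least $1-\delta$,
$$\mathrm{err}(\hat h^S)\ln(1+t)-\mathrm{err}_S(\hat h)\ln\frac1{1-t}\le\frac{d\ln(2em/d)+\ln(1/\delta)}m\le\alpha.$$
The last step uses the assumption on $m$ and the bound $\ln\frac{2em}d\le\frac{\alpha m}{2d}+\ln\frac4\alpha$, an instance of $1+\ln u\le u$. The lemma follows from $\ln(1+t)\ge\frac t{1+t}$, $\ln\frac1{1-t}\le\frac t{1-t}$ and $\frac{1+t}{1-t}\le1+4t$. ∎

*Proof of the lower bound.* Take points witnessing $\mathrm{VC_{ao}}$. Each labeling of them is realized by $\mathcal H$ and extends to a function $f^*$ that is constant on each of their orbits. The distributions in Appendix A are therefore permitted in setting (ii), and that proof applies. ∎

*Proof of the upper bounds.* ERM-INV has $\mathrm{err}_S(\hat h)=0$ almost surely. Lemma 2 with $t=1/2$ and $\alpha=\epsilon/4$ shows that
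$$m\ge\frac8\epsilon\Big(d\ln\frac{16}\epsilon+\ln\frac1\delta\Big)$$
suffices. In setting (i), the output of data augmentation satisfies $\mathrm{err}_S(\hat h)=0$ and $\hat h^S=\hat h$, so the same bound holds for it.

For the second bound, run VOTE with
$$\mathcal H_X=\{h\in\mathcal H:\ h(x)=h(x')\text{ whenever }x,x'\in X\text{ and }\mathcal Gx\cap\mathcal Gx'\ne\emptyset\}.$$
Property (P1) holds because $h^*$ fits the sample and the sample's labels agree within orbits. Property (P2) holds because the points of a shattered subset have pairwise disjoint orbits. The upper-bound proof in Appendix A used only these two properties. ∎

## C Proof of Theorem 3

*Proof of the lower bound.* Let $\mathcal X=[d]\times\mathbb N$, let $\mathcal G$ be trivial, and let $\mathcal H=\{h_b:b\in\{0,1\}^d\}$, where $h_b(i,j)=b_i$. Then $\mathrm{VC_{ao}}=d$. Put $\gamma=16\epsilon\le1/4$, and suppose $m\le d/(8\gamma^2)$.

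Draw $b$ uniformly. For a large integer $L$, label the points of $[d]\times[L]$ independently, each agreeing with $h_b$ with probability $1/2+\gamma$. Let $\mathcal D$ be uniform on these labeled points. Every such $\mathcal D$ is $\mathcal G$-invariant. Condition throughout on the learner's internal randomness, if any. Let $\rho$ be the fraction of these points at which its output $\hat f$ differs from $h_b$.

Fix $(i,j)$, and condition on the sampled instances and on the labels outside row $i$. Suppose $k$ distinct points of row $i$ were sampled. Let $P_0,P_1$ be the laws of their labels given $b_i=0,1$. By Cauchy–Schwarz, the probability that $\hat f(i,j)\ne b_i$ is at least
$$\tfrac12\sum\min(P_0,P_1)\ge\tfrac14\Big(\sum\sqrt{P_0P_1}\Big)^2=\tfrac14(1-4\gamma^2)^k.$$
We have $\mathbb Ek\le m/d$, and $1-u\ge4^{-u}$ on $[0,1/2]$. Jensen's inequality therefore gives $\mathbb E\rho\ge1/8$. Hence $\Pr(\rho\ge1/16)\ge1/16$.

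Given $b$ and the sample, the unseen labels remain independent. So $\mathrm{err}(\hat f)-\mathrm{err}(h_b)$ has conditional mean at least $2\gamma\rho-2m/(dL)$ and conditional variance at most $1/(dL)$. If $\rho\ge1/16$, then $2\gamma\rho\ge2\epsilon$. For large $L$, Chebyshev's inequality then shows that the difference exceeds $\epsilon$ with conditional probability at least $1/2$.

The failure probability, averaged over $\mathcal D$, is thus at least $1/32$. Some fixed $\mathcal D$ does at least as badly, so $\mathcal M_{\rm AG}(\epsilon,1/64)>d/(2048\epsilon^2)$. ∎

*Proof of the upper bound.* Let $\mathrm{opt}=\inf_{h\in\mathcal H}\mathrm{err}(h)$, and take
$$m\ge\frac{256}{\epsilon^2}\Big(d\ln\frac{512}{\epsilon^2}+\ln\frac2\delta\Big).$$
Fix $h\in\mathcal H$ with $\mathrm{err}(h)\le\mathrm{opt}+\epsilon/4$. By Hoeffding's inequality,
$$\mathrm{err}_S(\hat h)\le\mathrm{err}_S(h)\le\mathrm{opt}+\epsilon/2,$$
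except with probability at most $e^{-m\epsilon^2/8}\le\delta/2$. Lemma 2 with $t=\epsilon/16$ and $\alpha=\epsilon^2/128$ gives
$$\mathrm{err}(\hat h^S)\le\mathrm{err}_S(\hat h)+\epsilon/2,$$
except with probability at most $\delta/2$. Together these give $\mathrm{err}(\hat h^S)\le\mathrm{opt}+\epsilon$ with probability at least $1-\delta$. ∎
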